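# Counting the Local Minima of Pose Estimation in a Narrow Field of View

Claude

*Autonomous unpublished manuscript*

**Abstract.** The geodesic search of Lee and Moore is designed to escape local minima of a pose estimation cost. We ask how many escapes can be needed, and for which objects. For a fixed model imaged in a sufficiently narrow field of view about the optical axis, we prove that the object space error and the reprojection error each have at most two local minima in front of the camera. The noise need not be small. The normalized image must satisfy a nondegeneracy condition, which holds almost everywhere for non-planar models with at least five points. We then consider distant, nearly centered, low noise views of a non-planar model whose scatter matrix has eigenvalues $\sigma_1\ge\sigma_2\ge\sigma_3$. The reprojection error has a single minimum from every direction if $1/\sigma_3<1/\sigma_2+2/\sigma_1$, and two from an open set of directions if the inequality is reversed. The object space error has two from an open set of directions whenever $\sigma_1>\sigma_3$, and a cubic equation gives the limiting position of the second.

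*Key words and phrases.* Pose estimation, local minima, special orthogonal group, cone constraint, trust-region subproblem.

## 1. Introduction

Lee and Moore [8] estimate the pose of a known 3D object by minimizing the object space error of Lu, Hager and Mjolsness [9] over $SO_3\cap\mathcal K$, where the cone $\mathcal K$ keeps the object in front of the camera. Their algorithm searches whole geodesics in order to leave local minima that are not global. How many times must such a search succeed, and for which objects is it needed at all?

Two lines of earlier work bear on this question. The first finds the global minimum of a pose cost, either by computing all critical points [6, 7, 16] or by convex relaxation. In particular, Chen, Eaton and Rosen [2] give a relaxation of the reprojection error that is exact near noise free data. Globally optimal solvers also exist for the weak perspective camera [1, 5]. These methods solve a given instance, but do not say which objects have spurious minima. The second line concerns planar targets. Their two-fold ambiguity is exact for metric affine cameras [1], and it is exploited under perspective in [12, 13]. We know of no corresponding bound, or existence criterion, for non-planar objects.

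This paper supplies both when the field of view is narrow. We treat the object space error and the image space (reprojection) error, each under full perspective and over all feasible poses. Under a regularity condition, each has at most two local minima (Theorem 5.1). For distant views with low noise, Theorems 6.2 and 6.3 decide, apart from borderline cases, which models have a second minimum. The answer differs sharply between the two costs. For $n$ Gaussian model points, the probability of a second minimum in a distant view is of order $n^{-1/2}$ for the object space error, and exponentially small for the reprojection error.

The proofs eliminate the rotation about the optical axis in the narrow field limit. The object space error then becomes a quadratic function on the sphere. Such a function has at most one local non-global minimum, by Martínez [10], and only global minima are critical below it, by Wang, Song and Xia [14]. Their results do not cover the reprojection error, which becomes a least squares problem with two indefinite quadratic constraints. Even one general quadratic constraint can produce several local non-global minima [15].

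The main new step is to show that both properties hold for this second problem as well (Theorem 4.1). To return to full perspective, we show that minima can neither merge nor run to the boundary of the feasible set in the limit. The required field of view depends on the model, and the proof gives no numerical value for it.

## 2. Problem Formulation

### 2.1. Definitions

**Model:** The points $m_1,\dots,m_n\in\mathbb R^3$ are distinct, not collinear, and centered so that $\sum m_i=0$. The scatter matrix $\Sigma:=\sum m_im_i^\top$ has eigenvalues $\sigma_1\ge\sigma_2\ge\sigma_3$, with $\sigma_2>0$. The model is *solid* if $\sigma_3>0$ and *isotropic* if $\sigma_1=\sigma_3$. A *long axis* is a unit eigenvector for $\sigma_1$. All constants may depend on the model.

**Pose:** A pose $(R,t)\in SO_3\times\mathbb R^3$ is *feasible* if all depths $z_i:=e_3^\top(Rm_i+t)$ are positive. Its *viewing direction* is $w:=R^\top e_3\in S^2$. We write $P:=[I_2\ \ 0]$.

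**Image:** The calibrated image points are $u_i=(x_i,1)$, with $x_i\in\mathbb R^2$ not all equal. There is a unique decomposition
$$x_i=c+\epsilon y_i,\qquad \epsilon>0,\quad \sum y_i=0,\quad \sum\|y_i\|^2=1 .$$
We call $y=(y_i)$ the *profile*. Profiles form a sphere of dimension $2n-3$. The image is *$\delta$-narrow* if $\|x_i\|\le\delta$ for all $i$. Until Section 6, no relation between the image and the model is assumed.

**Critical points:** A critical point is *second order* if its Hessian is positive semidefinite, and *nondegenerate* if its Hessian is invertible.

### 2.2. Cost functions

With $U_i:=u_iu_i^\top/u_i^\top u_i$, the object space and image space costs are
$$\phi:=\frac12\sum_i\|(I-U_i)(Rm_i+t)\|^2,\qquad \psi:=\frac12\sum_i\Big\|\frac{P(Rm_i+t)}{z_i}-x_i\Big\|^2 .$$
The function $\phi$ is a strictly convex quadratic in $t$. Its feasible local minima therefore correspond exactly to the local minima of the function $f=\min_t\phi$ on $SO_3\cap\mathcal K$ studied in [8].

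### 2.3. Rescaled translation

Put $a:=Pt-t_3c$ and $s:=\epsilon t_3$. Since $(I-U_i)u_i=0$, subtracting $z_iu_i$ from $Rm_i+t$ gives
$$2\phi=\sum_i\Big(\|r_i\|^2-\frac{(x_i^\top r_i)^2}{1+\|x_i\|^2}\Big),\qquad r_i:=PRm_i+a-sy_i-(w^\top m_i)x_i. \tag{1}$$
A feasible pose has $s>0$, because $t_3$ is the mean depth. For $\psi$ we use $k:=1/s$ and $\theta:=ka$, so that
$$\frac{2\psi}{\epsilon^2}=\sum_i\Big\|\frac{k(P-ce_3^\top)Rm_i+\theta}{1+\epsilon k\,w^\top m_i}-y_i\Big\|^2. \tag{2}$$
Both right hand sides extend smoothly to $c=0$, $\epsilon=0$, for all real $s$ and $k$. Define
$$T(w):=\operatorname{tr}\Sigma-w^\top\Sigma w\ \ge\sigma_2,\qquad B:=\sum y_im_i^\top,\qquad b(R):=\operatorname{tr}(B^\top PR).$$
At $c=0$, $\epsilon=0$, the functions (1) and (2) become
$$\Phi=\sum\|PRm_i+a-sy_i\|^2=T-b^2+(s-b)^2+n\|a\|^2, \tag{3}$$
$$\Psi=\sum\|kPRm_i+\theta-y_i\|^2=1-\frac{b^2}{T}+T\Big(k-\frac bT\Big)^2+n\|\theta\|^2. \tag{4}$$

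## 3. Reduction from $SO_3$ to the Sphere

### 3.1. Null vectors

We represent a rotation by the complex vector $\xi:=R^\top(e_1+\mathrm ie_2)$, as in Gauss's theorem of axonometry [3]. This identifies $SO_3$ with $\{\xi\in\mathbb C^3:\xi^\top\xi=0,\ \|\xi\|^2=2\}$.

A *roll*, that is, a rotation about the optical axis, fixes $w$ and multiplies $\xi$ by a unit complex number. Thus $w\mapsto[\xi]$ is a diffeomorphism from $S^2$ onto the conic $\xi^\top\xi=0$ in $\mathbb{CP}^2$. If $\Omega(w)$ is the matrix of $x\mapsto w\times x$, then
$$\xi\xi^{\mathsf H}=I-ww^\top+\mathrm i\,\Omega(w).$$

### 3.2. Cost functions independent of roll

Let $B_1,B_2\in\mathbb R^3$ be the rows of $B$, and put $\beta:=B_1+\mathrm iB_2$. Then $T=\xi^{\mathsf H}\Sigma\xi$, and $\beta^{\mathsf H}\xi=b+\mathrm ib'$ with $b'$ real. The maximum of $b^2$ over all rolls is
$$\rho(w):=|\beta^{\mathsf H}\xi|^2=\|\beta\|^2-\|Bw\|^2+2w^\top(B_1\times B_2),$$
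which is a quadratic polynomial in $w$. The *reduced costs* of $\phi$ and $\psi$ are the functions on $S^2$ given by
$$F:=T-\rho,\qquad G:=1-\rho/T=F/T .$$

On the part of $SO_3$ where $b>0$, the pair $(w,b')$ is a system of coordinates. Take $\zeta=(b',\,s-b,\,\sqrt n\,a)$ in (3), and $\zeta=(b'/\sqrt T,\ \sqrt T(k-b/T),\ \sqrt n\,\theta)$ in (4). In the coordinates $(w,\zeta)$,
$$\Phi=F(w)+\|\zeta\|^2,\qquad \Psi=G(w)+\|\zeta\|^2. \tag{5}$$
Hence critical points of $\Phi$ or $\Psi$ with $b>0$ correspond bijectively to critical points of the reduced cost with $\rho>0$. The correspondence preserves values, second order points and nondegeneracy.

### 3.3. Regular profiles

A profile is *regular for $\psi$* if every global minimum of $G$ is nondegenerate. This forces $B\ne0$, and hence $\min G<1$.

A profile is *regular for $\phi$* if every global minimum of $F$ is nondegenerate and $T-b^2$ has no second order point on $SO_3$ with $b=0$. In that case every local minimum of $F$ has $\rho>0$. Indeed, $T-b^2\ge F$, with equality wherever $\rho=0$.

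The condition on $T-b^2$ is easy to test. At a point with $b=0$, the gradient of $T-b^2$ is that of $T$, and its Hessian is $\operatorname{Hess}T-2\,db\otimes db$. If the point is second order, then $w$ is a second order point of $T$, and $db$ vanishes in the roll direction. Consequently,
$$w\text{ is a long axis},\qquad \rho(w)=0. \tag{6}$$

**Proposition 3.1.** *If the model is solid and $n\ge5$, then almost every profile is regular for both costs.*

*Proof.* See Appendix A. □

## 4. Critical Points on the Sphere

### 4.1. Expansion about a critical point

Let $(E,W)$ be $(F,1)$ or $(G,T)$, and let $w$ be a critical point of $E$. The quadratic polynomial $W\cdot(E-E(w))$ vanishes at $w$, and its gradient there is parallel to $w$. Subtracting a multiple of $\|x\|^2-1$ gives a symmetric matrix $M$ with
$$E(x)-E(w)=\frac{(x-w)^\top M(x-w)}{W(x)},\qquad x\in S^2. \tag{7}$$
The Hessian at $w$ is a positive multiple of the restriction of $M$ to $w^\perp$. If $M\succeq0$, then $w$ is a global minimum.

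### 4.2. Comparison of two critical points

The case $E=F$ of the next theorem is essentially the trust-region result of [10, 14]. We include a short proof, since we need it for all second order points.

**Theorem 4.1.** *Let the profile be arbitrary, and let $E$ be $F$ or $G$. Let $w'$ be a second order point of $E$ with $\rho(w')>0$, and let $w\neq w'$ be a critical point with $E(w)\le E(w')$. Then $w$ is a global minimum. If $E(w)<E(w')$, it is the only one.*

*Proof. The case $E=F$.* Write $F(x)=x^\top Ax-2l^\top x+\text{const}$. There are multipliers with $(A-\mu I)w=l=(A-\mu'I)w'$, and (7) holds with $M=A-\mu I$. Put $\nu:=\mu'-\mu$ and $d:=w'-w$. Then $Md=\nu w'$, so
$$F(w')-F(w)=d^\top Md=\nu(1-w^\top w').$$
Thus $\nu\ge0$. The second order condition at $w'$ gives $M\succeq\nu I$ on $w'^\perp$. The vector $d$ lies outside this plane and is $M$-orthogonal to it. Hence $M\succeq0$, and $M\succ0$ if $F(w)<F(w')$.

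*The case $E=G$.* Since $G(w)\le G(w')<1$, we also have $\rho(w)>0$. Represent $w$ and $w'$ by null vectors $\xi_0$ and $\xi_2$, rescaled so that $\beta^{\mathsf H}\xi_0=\beta^{\mathsf H}\xi_2=1$. Choose a multiple $\xi_1$ of $\xi_0\times\xi_2$ with $\xi_1^\top\xi_1=-2\xi_0^\top\xi_2$. Then
$$\xi(\tau)=\xi_0+\tau\xi_1+\tau^2\xi_2$$
parameterizes the conic, with $w$ at $\tau=0$ and $w'$ at $\tau=\infty$. Set
$$h_{jl}:=\xi_j^{\mathsf H}\Sigma\xi_l,\qquad p_j:=\beta^{\mathsf H}\xi_j,\qquad \lambda:=h_{00},\qquad\lambda':=h_{22}.$$
We have $G(w)=1-1/\lambda$ and $G(w')=1-1/\lambda'$, so $\nu:=\lambda'-\lambda\ge0$. Define
$$N_{jl}:=h_{jl}-\lambda\bar p_jp_l,\qquad N'_{jl}:=h_{jl}-\lambda'\bar p_jp_l .$$
Up to smooth positive factors, $G-G(w)$ equals $N(\tau):=\sum N_{jl}\bar\tau^j\tau^l$, and $G-G(w')$ equals the analogous sum for $N'$.

Criticality at $0$ gives $N_{00}=N_{01}=0$. Expanding in $1/\tau$, the second order condition at $\infty$ gives
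$$N'_{22}=N'_{12}=0,\qquad N'_{11}\ge2|N'_{02}|=2|h_{02}-\lambda'| .$$
Now substitute $N_{jl}=N'_{jl}+\nu\bar p_jp_l$ for $j,l\in\{1,2\}$:
$$\begin{aligned}N(\tau)&=N'_{11}|\tau|^2+2\operatorname{Re}\big((h_{02}-\lambda)\tau^2\big)+\nu|p_1\tau+\tau^2|^2\\ &\ge2\big(|h_{02}-\lambda'|-|h_{02}-\lambda|\big)|\tau|^2 .\end{aligned}$$
Since $\Sigma\succeq0$, we have $|h_{02}|\le\sqrt{\lambda\lambda'}$. Therefore
$$|h_{02}-\lambda'|^2-|h_{02}-\lambda|^2=\nu(\lambda+\lambda'-2\operatorname{Re}h_{02})\ge\nu\big(\sqrt{\lambda'}-\sqrt\lambda\big)^2 .$$
So $N\ge0$. If $\nu>0$, then $N(\tau)>0$ for all $\tau\neq0$. □

**Corollary 4.2.** *If the global minima of $E$ are nondegenerate, then $E$ has at most two second order points with $\rho>0$.*

*Proof.* Suppose there are three, with $E(w_1)\le E(w_2)\le E(w_3)$. Comparing $w_1$ and $w_2$ with $w_3$ shows that both are global minima. By the uniqueness statement, $w_3$ is one too.

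The chords from $w_1$ span all lines that are not tangent at $w_1$, so the matrix $M$ of (7) at $w_1$ is positive semidefinite. Its kernel contains the independent chords $w_2-w_1$ and $w_3-w_1$, and hence a nonzero vector of $w_1^\perp$. This makes $w_1$ degenerate. □

## 5. Local Minima under Full Perspective

**Theorem 5.1.** *Fix a model, one of the costs $\phi,\psi$, a compact set $\mathcal C$ of profiles regular for that cost, and a number $s_0>0$. There is $\delta>0$ such that the following hold for every $\delta$-narrow image whose profile is within $\delta$ of $\mathcal C$.*

(i) *The cost attains its minimum over the feasible poses, and it has at most two feasible local minima in all.*

(ii) *A feasible critical point whose cost is below that of some feasible local minimum attains the minimum in (i). For $\phi$, this is asserted only for critical points with $\epsilon t_3\ge s_0$.*

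(iii) *Suppose that, for each profile in $\mathcal C$, the reduced cost has exactly $N$ second order points with $\rho>0$, all nondegenerate. Then the cost has exactly $N$ feasible local minima.*

*Proof.* See Appendix B. □

In this regime, one successful geodesic search is enough. Once a step has lowered $f$ below the value of a local minimum, the only local minimum in $SO_3\cap\mathcal K$ that a descent method can still reach is the global one.

**Remark 5.1.** Regularity cannot be dropped, as the classical equilateral example of [4] shows. Let the optical axis be the axis of symmetry of an equilateral triangle. Let the vertices be at distance $\ell$ from the camera, with angle $\alpha<\pi/3$ between the rays. Moving any one vertex along its ray to distance $\ell(2\cos\alpha-1)$ preserves all side lengths. Thus four feasible poses have zero cost, however narrow the image.

## 6. Dependence on the Model

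### 6.1. Distant views

Consider a pose $(R_*,t_*)$ with $R_*^\top e_3=v$ and $t_*=L(c_*,1)$, where $L\ge1/\delta$ and $\|c_*\|\le\delta$. Project the model, and move each image point by at most $\delta/L$. We call the result a *$\delta$-view from the direction $v$*. The noise is thus allowed to be a small fixed fraction of the apparent size of the object.

For such a view, $x_i=c_*+L^{-1}(PR_*m_i+O(\delta))$. The image is therefore $O(\delta)$-narrow, and its profile is within $O(\delta)$ of the *exact profile*
$$y_i=PR_*m_i/\sqrt{T(v)} .$$
For the exact profile, $\beta=\Sigma\xi_v/\sqrt{T(v)}$, where $\xi_v$ is the null vector of $R_*$. The reduced costs then depend on $R_*$ only through $v$.

Let $J$ be the adjugate of $\Sigma$. We shall use the Cauchy–Binet identity
$$(p\times q)^\top J(p'\times q')=(p^\top\Sigma p')(q^\top\Sigma q')-(p^\top\Sigma q')(q^\top\Sigma p'). \tag{8}$$

**Lemma 6.1.** *For an exact profile,*
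$$T(v)F(w)=(1-v^\top w)\big[(1+v^\top w)\operatorname{tr}J-2v^\top Jw\big]\ \ge\ \sigma_2\sigma_3\|w-v\|^2. \tag{9}$$
*If the model is solid, then $v$ is the unique global minimum of both $F$ and $G$, and it is nondegenerate.*

*Proof.* By (8), $T(v)F(w)=(\xi_v\times\xi)^{\mathsf H}J(\xi_v\times\xi)$. Choose axes in which $v=(-\sin\alpha,0,\cos\alpha)$ and $w=(\sin\alpha,0,\cos\alpha)$. Up to phases,
$$\xi_v=(\cos\alpha,\mathrm i,\sin\alpha),\qquad \xi=(\cos\alpha,\mathrm i,-\sin\alpha),\qquad \xi_v\times\xi=2\sin\alpha\,(-\mathrm i,\cos\alpha,0).$$
Both sides of the equality in (9) are then $4\sin^2\alpha\,(J_{11}+J_{22}\cos^2\alpha)$. Finally, $4\sin^2\alpha=\|w-v\|^2$ and $J\succeq\sigma_2\sigma_3I$. □

### 6.2. Image space error

**Theorem 6.2.** *For every solid model there is $\delta>0$ such that $\psi$ has at most two feasible local minima in every $\delta$-view, and the following hold.*

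(i) *If $1/\sigma_3<1/\sigma_2+2/\sigma_1$, there is exactly one in every $\delta$-view, from any direction.*

(ii) *If $1/\sigma_3>1/\sigma_2+2/\sigma_1$, there are exactly two in every $\delta$-view from a direction within $\delta$ of a long axis.*

*Proof.* The exact profiles form a compact set, and they are regular for $\psi$ by Lemma 6.1. Theorem 5.1(i) gives the bound of two. To apply Theorem 5.1(iii), we determine the second order points of $\Psi$ with $k>0$ for an exact profile.

Work in an eigenbasis of $\Sigma$, and put $D:=\Sigma^{-1}=\operatorname{diag}(d_1,d_2,d_3)$, so that $d_1\le d_2\le d_3$. The map $(R,k)\mapsto\chi:=k\Sigma^{1/2}\xi$ is a diffeomorphism from $SO_3\times(0,\infty)$ onto the cone $\{\chi\neq0:\chi^\top D\chi=0\}$. Moreover,
$$\Psi=\|\chi-\chi_*\|^2+n\|\theta\|^2,\qquad \chi_*:=\Sigma^{1/2}\xi_v/\sqrt{T(v)} .$$
Every unit vector of the cone occurs as $\chi_*$.

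A point $\chi\ne\chi_*$, with $\theta=0$, is critical exactly when $\chi_*=\chi-\lambda D\bar\chi$ for some complex $\lambda\neq0$. The condition $\chi_*^\top D\chi_*=0$ then reads
$$\lambda\,\overline{\chi^\top D^3\chi}=2\|D\chi\|^2. \tag{10}$$
Half the Hessian of the Lagrangian is the form $\|p\|^2-\operatorname{Re}(\bar\lambda\,p^\top Dp)$ on the tangent space $\{p:\chi^\top Dp=0\}$. This space has the complex basis consisting of $\chi$ and $q:=D\chi\times\bar\chi$. Using (8) for the last equality, we have
$$\chi^{\mathsf H}q=\chi^\top Dq=0,\qquad\|q\|^2=\|D\chi\|^2\|\chi\|^2,\qquad q^\top Dq=-\det D\,\|\chi\|^4 .$$
Thus $\chi$ is second order exactly when $|\lambda|\det D\,\|\chi\|^2\le\|D\chi\|^2$.

Put $\alpha_j:=d_j\chi_j^2$ and $\ell_j:=2d_1d_2d_3/d_j$, and note that $\sum\alpha_j=0$. By (10), the second order condition becomes
$$\Big|\sum d_j^2\alpha_j\Big|\ \ge\ \sum\ell_j|\alpha_j| . \tag{11}$$
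Strict inequality is equivalent to a positive definite Hessian.

(i) Consider the three open intervals with centers $d_j^2$ and radii $\ell_j$. For $\{i,j,l\}=\{1,2,3\}$ we have $\ell_i+\ell_j=2d_l(d_i+d_j)$. Hence the $i$th and $j$th intervals meet exactly when $|d_i-d_j|<2d_l$. If $d_3<d_2+2d_1$, this holds for all three pairs, so the intervals have a common point $\mu$. Then
$$\Big|\sum d_j^2\alpha_j\Big|=\Big|\sum(d_j^2-\mu)\alpha_j\Big|<\sum\ell_j|\alpha_j| .$$
So $\chi_*$ is the only second order point.

(ii) Take $\chi=(0,\sqrt{\sigma_2},\mathrm i\sqrt{\sigma_3})$, for which $(\alpha_j)=(0,1,-1)$. If $d_3>d_2+2d_1$, then (11) is strict. Define $\lambda$ by (10), and set $\chi_*:=\chi-\lambda D\bar\chi$. This vector satisfies the cone equation, and it is nonzero because $\chi^{\mathsf H}D\bar\chi=0$. Scale $\chi$ and $\chi_*$ together so that $\|\chi_*\|=1$.

The first coordinate of $\chi_*$ is zero, so $v=\pm e_1$. Complex conjugation gives the other sign. Every long axis therefore has a second nondegenerate local minimum, and Corollary 4.2 excludes further second order points. Apply Theorem 5.1(iii) to the exact profiles of the long axes. □

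In particular, (i) applies whenever $\sigma_1<3\sigma_3$. It also applies to every solid model with $\sigma_2=\sigma_3$, however elongated.

### 6.3. Object space error

Let the model be solid and not isotropic. Let $Z$ be the closed set of directions $v$ for which the function $\rho$ of the exact profile vanishes at some long axis. By (6) and Lemma 6.1, exact profiles with $v\notin Z$ are regular for $\phi$.

The set $Z$ is small. Take an eigenbasis whose first vector is the long axis in question. The vanishing of $\rho$ says that $p:=(0,\sigma_2,\pm\mathrm i\sigma_3)$ is orthogonal to $\xi_v$, and so lies in the span of $\bar\xi_v$ and $v$. Then $p^\top p=(v^\top p)^2$, which gives
$$v_3=0,\qquad v_2^2=1-\sigma_3^2/\sigma_2^2 .$$
Thus $Z$ has at most four points if $\sigma_1>\sigma_2$, and it lies on a great circle otherwise.

Define $\kappa>0$, $\gamma\ge0$ and a unit vector $e\perp v$ by
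$$\kappa:=\frac{\operatorname{tr}\Sigma^{-1}}{v^\top\Sigma^{-1}v}-1,\qquad \frac{\Sigma^{-1}v}{v^\top\Sigma^{-1}v}=v+\gamma e .$$
The cubic
$$Q(\tau):=\kappa\tau^3-3\gamma\tau^2+(2-\kappa)\tau+\gamma$$
has discriminant $4\Delta(v)$, where
$$\Delta(v):=27\gamma^4+9\gamma^2(\kappa^2-4\kappa+1)+\kappa(\kappa-2)^3. \tag{12}$$

**Theorem 6.3.** *Let the model be solid and not isotropic, and let $V\subset S^2\setminus Z$ be compact. There is $\delta>0$ such that $\phi$ has at most two feasible local minima in every $\delta$-view from a direction in $V$.*

(i) *If $\Delta<0$ on $V$, there is exactly one.*

(ii) *If $\Delta>0$ on $V$, there are exactly two. As $\delta\to0$ with $v$ fixed, their viewing directions tend to $v$ and to*
$$\frac{2\tau e+(\tau^2-1)v}{1+\tau^2},$$
*where $\tau$ is the middle root of $Q$.*

*The set $\{v\notin Z:\Delta(v)>0\}$ is open and nonempty.*

*Proof.* By Theorem 5.1, it suffices to classify the second order points $w\ne v$ of $F$. Write $w=(2p+(\|p\|^2-1)v)/(1+\|p\|^2)$ with $p\in v^\perp$. By (9), $F$ is a positive multiple of
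$$h(p)=\frac{H}{K^2},\qquad H:=1-2\gamma e^\top p+\kappa\|p\|^2,\quad K:=1+\|p\|^2 .$$
The critical point equation is
$$(\kappa K-2H)\,p=\gamma K e. \tag{13}$$

Suppose that $\gamma>0$. Every critical point then has the form $p=\tau e$, and
$$\frac{d}{d\tau}h(\tau e)=-\frac{2Q(\tau)}{K^3}.$$
By reflection symmetry, the Hessian is diagonal in the directions along and across $e$. Its transverse entry is $2(\kappa K-2H)/K^3$, which has the sign of $\tau$ by (13).

If $\Delta<0$, the only real root of $Q$ has $Q'>0$, so it is not second order. If $\Delta>0$, there are three simple real roots, and only the middle one has $Q'<0$. Their sum is positive and their product is negative, so the middle root is positive. It is therefore a nondegenerate local minimum.

Suppose that $\gamma=0$, so that $\Delta=\kappa(\kappa-2)^3$. For $\kappa<2$, the only critical point is a nondegenerate maximum at $p=0$. For $\kappa>2$, the point $p=0$ is a nondegenerate minimum, and the other critical points form a circle on which the radial second derivative is negative.

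The minima found have $\rho>0$ by Section 3.3. Theorem 5.1(iii) now gives the counts, and its proof gives the limits.

Finally, at a long axis we have $\gamma=0$ and $\kappa=\sigma_1/\sigma_2+\sigma_1/\sigma_3>2$. So $\Delta>0$ nearby, while $Z$ is closed with empty interior. □

### 6.4. Random models

A large Gaussian point cloud is almost isotropic. Nevertheless, its object space error has a second minimum with a probability that decays slowly.

**Corollary 6.4.** *Let the model consist of $n$ independent standard Gaussian points, centered at their mean, and fix $v$. As $n\to\infty$, the probability that $\phi$ has two feasible local minima in all $\delta$-views from $v$, for some $\delta>0$ depending on the model, is*
$$\frac89\sqrt{\frac{6}{\pi n}}\;(1+o(1)).$$
*The corresponding probability for $\psi$ is exponentially small in $n$.*

*Proof.* The event $\sigma_1\ge3\sigma_3$ is exponentially unlikely, which settles $\psi$ by Theorem 6.2. Almost surely $v\notin Z$ and $\Delta\ne0$, so it remains to estimate $\Pr(\Delta>0)$.

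Take $v=e_3$. Let $\Sigma_0$ be the upper left $2\times2$ block of $\Sigma$, let $S$ be its Schur complement, and put $g:=\Sigma_0^{-1}(\Sigma_{13},\Sigma_{23})^\top$. The matrix $\Sigma$ is Wishart with $n-1$ degrees of freedom. Hence $S\sim\chi^2_{n-3}$ is independent of $(\Sigma_0,g)$, and given $\Sigma_0$ we have $g\sim N(0,\Sigma_0^{-1})$ [11, Theorem 3.2.10]. Block inversion gives
$$\gamma=\|g\|,\qquad\kappa=\gamma^2+r,\qquad r:=S\operatorname{tr}\Sigma_0^{-1} .$$
By the central limit theorem and the delta method, $\sqrt n(r-2)$ converges in law to $Y\sim N(0,12)$.

Fix a small $\eta>0$. Let $\mathcal E$ be the event that $\|\Sigma_0/n-I\|\le\eta$ and $|S/n-1|\le\eta$. Outside an exponentially unlikely event, $\mathcal E$ holds and $\gamma\le\eta$. There (12) gives
$$\Delta=(2+O(\eta))(r-2)^3-(27+O(\eta))\gamma^2 .$$
So $\{\Delta>0\}$ lies between two events $\{\gamma^2<A(r-2)_+^3\}$, with constants $A=2/27+O(\eta)$.

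On $\mathcal E$, the probability of such an event given $(\Sigma_0,S)$ is
$$\tfrac12\sqrt{\det\Sigma_0}\;A(r-2)_+^3$$
times a factor between $\exp(-nA(r-2)_+^3)$ and $1$. This factor tends to $1$ in probability. On $\mathcal E$ we also have $|r-2|\le C(\|\Sigma_0/n-I\|+|S/n-1|)$, so $\sqrt n(r-2)\mathbf 1_{\mathcal E}$ has a bounded fourth moment. We may therefore pass to the limit in the expectation. Letting $n\to\infty$ and then $\eta\to0$ yields
$$\sqrt n\,\Pr(\Delta>0)\to\frac1{27}\,\mathbb E\,Y_+^3=\frac{12^{3/2}}{27}\sqrt{\frac2\pi}=\frac89\sqrt{\frac6\pi}.\qquad\square$$

## 7. Conclusion

For a fixed model in a sufficiently narrow field of view, we have established the following.

- For regular profiles, both costs have at most two feasible local minima, at any noise level. The bound is attained.
- In distant, nearly centered, low noise views of a solid model, the sign of $1/\sigma_3-1/\sigma_2-2/\sigma_1$, when nonzero, decides whether the reprojection error can have a second minimum.
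- In such views, the object space error of every solid non-isotropic model has a second minimum from an open set of directions.

The borderline cases remain open. These are equality in Theorem 6.2 and, for the object space error, isotropic models, directions in $Z$, and the exact count when $\Delta=0$. We also leave open explicit values of $\delta$ and the count for wide fields of view.

## 8. Appendix A: Proof of Proposition 3.1

For a solid model, $y\mapsto B$ is a linear map from a space of dimension $2n-2\ge8$ onto $\mathbb R^{2\times3}$. A uniformly distributed profile therefore gives $B$ a density, and it suffices to exclude a null set of matrices $B$.

The four matrices $PR$ and $PR\,\Omega(e_j)$, $j=1,2,3$, are linearly independent. Hence $B\mapsto(b(R),db(R))$ maps onto $\mathbb R^4$ for each $R$. Where $b\ne0$, variations of $B$ that fix $b(R)$ can thus move the gradients of $T-b^2$ and $1-b^2/T$ in any direction. By parametric transversality, for almost every $B$ all critical points of these two functions with $b\neq0$ are nondegenerate. The same then holds for the critical points of $F$ and $G$ with $\rho>0$.

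Next consider second order points of $T-b^2$ with $b=0$. If the model is not isotropic, the long axes form a set of dimension at most one. For each of them, (6) imposes two independent linear conditions on $B$. If the model is isotropic, then $T$ is constant, and such a point has $b=0$ and $db=0$. These are four independent conditions, while $R$ ranges over three dimensions. In both cases the matrices concerned form a null set.

For the remaining $B\neq0$, the global minima of $F$ and $G$ have $\rho>0$, as in Section 3.3. They are therefore nondegenerate. □

## 9. Appendix B: Proof of Theorem 5.1

If no $\delta$ works, there is a sequence of images, all violating the same assertion, with $c\to0$, $\epsilon\to0$ and profiles converging to some $y\in\mathcal C$. We index the sequence by $j$ and pass to subsequences freely.

Let $h_j$ be the rescaled cost (1) or (2), as a function of $X=(R,s,a)$ or $X=(R,k,\theta)$. Then $h_j$ converges, with all derivatives and uniformly on bounded sets, to the function $h=\Phi$ or $h=\Psi$ of the profile $y$. A compact set on which $s>0$, respectively $k>0$, is feasible for large $j$. Below, $C$ denotes constants independent of $j$.

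### 9.1. Feasible critical points are bounded

For $\phi$, formula (1) gives
$$h_j\ge\tfrac14(s^2+n\|a\|^2)-C \tag{14}$$
for large $j$. A critical point minimizes the convex quadratic $h_j(R,\cdot,\cdot)$, so its value is at most $h_j(R,0,0)\le C$. It is therefore bounded.

For $\psi$, put $q_i:=((P-ce_3^\top)Rm_i+a)/z_i$, so that the residuals are $q_i-\epsilon y_i$. Stationarity in $a$ and $t_3$ gives
$$\sum\frac{q_i-\epsilon y_i}{z_i}=0,\qquad\sum\frac{(q_i-\epsilon y_i)^\top q_i}{z_i}=0 .$$
Number the points so that $0<z_1\le z_2\le\cdots$, and put $\hat q_i:=q_i-\epsilon y_1$. The two equations imply
$$\sum\frac{\|\hat q_i\|^2}{z_i}=\epsilon\sum\frac{(y_i-y_1)^\top\hat q_i}{z_i}.$$
By the Cauchy–Schwarz inequality,
$$\sum_i\frac{\|\hat q_i\|^2}{z_i}\le\epsilon^2\sum_{i\ge2}\frac{\|y_i-y_1\|^2}{z_i}\le\frac{C\epsilon^2}{z_2}. \tag{15}$$

In particular $\|q_1\|,\|q_2\|\le C\epsilon$. Since $Rm_i+t=z_i(q_i+c,1)$, it follows that $\|m_1-m_2\|\le4z_2$ for large $j$. The model points are distinct, so $z_2$ is bounded below. Depths differ by at most the diameter of the model, so $z_i\le Cz_2$ for all $i$. Then (15) gives $\|q_i\|\le C\epsilon$ for all $i$.

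Feasibility also gives $z_i\le nt_3$. Hence, for large $j$,
$$\tfrac12\sigma_2+n\|a\|^2\le\sum\|z_iq_i\|^2\le Cs^2. \tag{16}$$
This bounds both $k=1/s$ and $\theta=a/s$.

For either cost, a sequence of feasible critical points thus has a convergent subsequence. Its limit is a critical point of $h$ with $s=b\ge0$, respectively $k=b/T\ge0$.

### 9.2. Limits of local minima have $b>0$

A limit of local minima is a second order point of $h$. For $\phi$, the case $b=0$ is then excluded by (3) and regularity.

For $\psi$, suppose that feasible local minima $(R_j,k_j,\theta_j)$ converge to a point with $k=b(R)=0$. The function (2) equals $1+n\|\theta\|^2$ whenever $k=0$. Hence
$$h_j=1+n\|\theta\|^2+k\,\Xi_j,$$
where $\Xi_j\to kT-2b$ with all derivatives on bounded sets. As $k_j>0$, the rotation $R_j$ is a local minimum of $\Xi_j(\cdot,k_j,\theta_j)$. Thus $R$ is a second order point of $-b$.

Put $A:=B^\top PR$, so that $b(Re^{\Omega(\omega)})=\operatorname{tr}(Ae^{\Omega(\omega)})$ and $\operatorname{tr}A=0$. Criticality makes $A$ symmetric. The second order condition gives
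$$\operatorname{tr}(A\,\Omega(\omega)^2)=\omega^\top A\omega\le0\qquad\text{for all }\omega .$$
A negative semidefinite matrix with zero trace vanishes. So $B=0$, contrary to regularity.

### 9.3. Critical points do not merge

Let $X_j$ be feasible local minima, and let $X'_j\ne X_j$ be critical points with $h_j(X_j')\le h_j(X_j)$. We claim that the two sequences cannot have the same limit.

Suppose that they do. By Section 9.2, the coordinates (5) are available near the limit, whose viewing direction we call $w$. Parameterize the sphere by
$$\eta\mapsto w+\frac{2\hat\eta}{1+\|\eta\|^2},\qquad \hat\eta:=\eta-\|\eta\|^2w,\quad\eta\in w^\perp .$$
By (7), in the chart $(\eta,\zeta)$ we have
$$h-h(0)=g(\eta)\,\hat\eta^\top M\hat\eta+\|\zeta\|^2, \tag{17}$$
where $g$ is smooth and positive, and $M\succeq0$ on $w^\perp$.

In this chart write $X_j'-X_j=d_ju_j$, with $d_j>0$ and unit vectors $u_j\to u$. Fix any $p\in w^\perp$, regarded as a vector with zero $\zeta$-component. Restrict $h_j$ to a parabola through the two points:
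$$\varphi_j(\tau):=h_j\big(X_j+\tau u_j+\tau(\tau-d_j)p\big).$$
Dropping the index $j$, we have $\varphi'(0)=\varphi'(d)=0$, and
$$\alpha:=\tfrac12\varphi''(0)\ge0,\qquad\nu:=(\varphi(0)-\varphi(d))/d^2\ge0 .$$
The divided differences with repeated nodes are
$$\varphi[0,0,0]=\alpha,\qquad\varphi[0,0,d]=-\nu,$$
$$\varphi[0,0,0,d]=-\frac{\alpha+\nu}{d},\qquad\varphi[0,0,d,d]=\frac{2\nu}{d},\qquad\varphi[0,0,0,d,d]=\frac{\alpha+3\nu}{d^2}.$$
A divided difference of order $l$ converges to $\varphi_\infty^{(l)}(0)/l!$, where $\varphi_\infty(\tau):=h(\tau u+\tau^2p)$. The signs above therefore give, for every $p\in w^\perp$,
$$\varphi_\infty''(0)=\varphi_\infty'''(0)=0,\qquad\varphi_\infty''''(0)\ge0 .$$

By (17), the vanishing of the second derivative shows that $u$ has no $\zeta$-component and that $u^\top Mu=0$. Along the limiting parabola we then have
$$\hat\eta=\tau u+\tau^2(p-w)+O(\tau^3).$$
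The third derivative gives $u^\top M(p-w)=0$ for all $p\in w^\perp$, and hence $Mu=0$. The fourth gives $(p-w)^\top M(p-w)\ge0$ for all $p\in w^\perp$, and hence $M\succeq0$.

So $w$ is a global minimum of the reduced cost, and it is degenerate in the direction $u$. This contradicts regularity and proves the claim.

### 9.4. The minimum is attained

By Section 3.3, $h$ has a global minimum $X_*$ with $b>0$. It is feasible for large $j$.

For $\phi$, inequality (14) shows that $h_j$ attains its minimum on the closed set where all $z_i\ge0$, and that the minimizers are bounded. By comparison with $X_*$, any limit of them is a global minimum of $h$ with $s\ge0$. Regularity gives $s=b>0$ there. So the minimizers are feasible for large $j$.

For $\psi$, fix $\ell$ with $\min G<\ell<1$, and consider the feasible poses with $h_j\le\ell$. For large $j$ this set contains $X_*$. On it $\|q_i\|\le2\epsilon$, so it is bounded uniformly in $j$ by (16). Its closure contains no point with $k=0$, because $h_j\ge1$ at such points. For large $j$, every point of a fixed bounded set with $k>0$ is feasible. The set is therefore compact, and the minimum is attained.

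### 9.5. Counting

(i) Suppose that there are three feasible local minima for every $j$. By Sections 9.1 and 9.2, we may assume that they converge to second order points of $h$ with $b>0$. These limits are distinct by Section 9.3, which contradicts Corollary 4.2. Together with Section 9.4, this proves (i).

(ii) Let $X_j$ be a feasible local minimum, and let $X'_j$ be a critical point as in the statement. We may assume that both converge. The limit $X'$ of $X'_j$ has $b>0$. For $\phi$ this follows from $s\ge s_0$, and for $\psi$ it follows from $h(X')\le\lim h_j(X_j)<1$.

The two limits are distinct by Section 9.3. By Theorem 4.1, $X'$ is a global minimum of $h$, and it is nondegenerate by regularity. Hence $X'_j$ is a local minimum for large $j$. By (i), the only feasible local minima are $X_j$ and $X'_j$, so $X'_j$ is the global one.

(iii) By the implicit function theorem, each of the $N$ second order points of $h$ with $b>0$ has a neighborhood that contains exactly one critical point of $h_j$ for large $j$. These critical points are feasible local minima, and they converge to the given points. By Sections 9.1 and 9.2, every feasible local minimum eventually lies in one of these neighborhoods. □
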